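# Universality of Energy-Based Operators from Distances to a Finite Net

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the universal approximation theorem for the Energy-Based Operators (EBOs) of Nam, Cheon, Shin and Kwon. The $L^1$ distance to a fixed function is the average of a pointwise map, so one EBO layer can estimate the distances from its input to the points of a finite net. With a constant bias, each latent channel is positive only when the input is near the corresponding net point. The energy head then averages the target energies over the positive channels. The argument needs no Stone–Weierstrass theorem, equicontinuity, mollification or inversion of the activation, and the error in the layer is never propagated through the head. The theorem is obtained under its original hypotheses, with a covering number as the latent width. We also shorten the proof of the companion discretization theorem, keeping its rate.

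## 1 Introduction

Energy-based operators [1] assign a scalar energy to a pair of functions, a context $f$ and a target $u$. They lift both functions pointwise, apply the kernel integral layers of a neural operator [2], and average a pointwise energy head. The main approximation result of [1] says that these models approximate every continuous energy uniformly on compact sets. A second theorem bounds the error made when the integrals are replaced by quadrature.

The original universality proof builds a chain of approximations. It passes from the energy to a polynomial in point values, and from point values to localized averages. It then carries those averages through the activation in a recoverable form, and finally controls the effect of replacing the ideal components by networks. Much of this work arises because the layer is asked to transmit coordinates of its input.

We ask the layer only to indicate which of finitely many reference inputs are nearby. This information is carried by signs. It survives the activation, and it survives errors in the lifts and kernels up to a fixed margin.

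Our contributions are:

- We prove universality [1, Theorems 4.2 and B.26] directly from compactness and the theorem's finite-dimensional density hypotheses.
- We obtain explicit formulas for the maps to be approximated, a bound on the latent width, and a variant with affine lifts.
- We derive the discretization rate [1, Theorems 4.1 and B.11] from a single inequality at the quadrature nodes.

## 2 Energy-Based Operators

This section restates the setting of [1]. Let $\Omega_X\subset\mathbb R^{n_x}$ and $\Omega_Y\subset\mathbb R^{n_y}$ be bounded domains with uniform probability measures $\lambda_X$ and $\lambda_Y$. Let $\mathcal H_X$ and $\mathcal H_Y$ be separable Hilbert spaces of functions on these domains, with values in $\mathbb R^d$ and $\mathbb R^m$. We write $z=(f,u)$ for a point of $\mathcal H_X\times\mathcal H_Y$, $|\cdot|$ for the Euclidean norm, and $t^+=\max\{t,0\}$.

### 2.1 Architecture

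**Definition 2.1 (EBO).** An EBO of width $d_h$ and depth $T$ has continuous lifts $P_X,P_Y$ with values in $\mathbb R^{d_h}$, matrices $W^{(t)}$, continuous biases $b^{(t)}$, a Lipschitz activation $\sigma$, and a continuous head $Q:\mathbb R^{d_h}\to\mathbb R$. Its kernels $\kappa^{(t)}_{YX}$ and $\kappa^{(t)}_{YY}$ are $d_h\times d_h$ matrix functions of class $C^p$ on $\overline{\Omega_Y}\times\overline{\Omega_X}$ and $\overline{\Omega_Y}\times\overline{\Omega_Y}$, where $p\ge1$ is an integer. Starting from

$$h_f(x)=P_X(f(x),x),\qquad v^{(0)}(y)=h_u(y)=P_Y(u(y),y),$$

it computes, for $t=1,\dots,T$,

$$v^{(t)}(y)=\sigma\Big(W^{(t)}v^{(t-1)}(y)+b^{(t)}(y)+\int\kappa^{(t)}_{YX}(y,x)h_f(x)\,d\lambda_X(x)+\int\kappa^{(t)}_{YY}(y,y')v^{(t-1)}(y')\,d\lambda_Y(y')\Big).\tag{1}$$

Its energy is $\Psi_\theta(f,u)=\int Q(v^{(T)}(y))\,d\lambda_Y(y)$.

**Definition 2.2 (Discretized EBO).** Quadrature rules of order $p$ on $\Omega\subset\mathbb R^n$ consist of nodes $x_1,\dots,x_M$ and weights $w_\ell\ge0$ with sum $1$, such that

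$$\Big|\int g\,d\lambda-\sum_\ell w_\ell\, g(x_\ell)\Big|\le C_p\|g\|_{C^p}M^{-p/n}\qquad\text{for all }g\in C^p(\overline\Omega),\tag{2}$$

with $C_p$ independent of $M$. Take such rules with $M_X$ nodes $x_i$ and $M_Y$ nodes $y_j$. Put $v^{(0)}_j=h_u(y_j)$ and

$$v^{(t)}_j=\sigma\Big(W^{(t)}v_j^{(t-1)}+b^{(t)}(y_j)+\sum_i w_i^X\kappa^{(t)}_{YX}(y_j,x_i)h_f(x_i)+\sum_\ell w_\ell^Y\kappa^{(t)}_{YY}(y_j,y_\ell)v_\ell^{(t-1)}\Big).\tag{3}$$

The discretized energy is $\Psi_\theta^{M_X,M_Y}(f,u)=\sum_j w_j^YQ(v_j^{(T)})$.

### 2.2 Assumptions

The following are Assumptions B.1, B.2 and B.24 of [1].

**Assumption 2.3 (Embeddings).** $\mathcal H_X$ and $\mathcal H_Y$ embed continuously in $C(\overline{\Omega_X};\mathbb R^d)$ and $C(\overline{\Omega_Y};\mathbb R^m)$.

**Assumption 2.4 (Smoothness on $\mathcal K$).** The functions $h_f$, $v^{(0)},\dots,v^{(T-1)}$ and $Q\circ v^{(T)}$ are bounded in $C^p$, uniformly over $(f,u)\in\mathcal K$.

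**Assumption 2.5 (Network classes).**

1. The admissible lifts approximate continuous functions uniformly on compact sets.
2. The admissible $C^p$ kernels are dense in the continuous matrix functions on their domains.
3. The admissible heads approximate every element of $C(\mathbb R^{d_h};\mathbb R)$ uniformly on compact sets.
4. The componentwise SiLU activation $\sigma(t)=t/(1+e^{-t})$ is admissible, as are affine lifts with zero padding.

## 3 Related Works

**Universality through linear measurements.** Neural approximation of functionals goes back to Chen and Chen [3]. Ismailov [4] gives a short proof on locally convex spaces by applying Stone–Weierstrass to exponentials of linear functionals. In Hilbert spaces, Krylov and Penkin [5] project onto the span of a finite net, take a partition of unity there, and finish with Stone–Weierstrass. To reach an EBO from either result, one must still express the measurements through kernels, recover them after the activation, and control the effect of kernel errors on the head. Nam et al. [1] carry out these steps starting from point evaluations.

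**Averaging operators.** Lanthaler, Li and Stuart [6] showed that a nonlinear lift followed by one spatial average suffices for universal operator approximation. Our layer is of this type. Their proof, which covers $C^s$ and Sobolev outputs, uses boundary-adapted mollification to reduce to functionals on $L^1$, and then approximates those functionals in a separate lemma.

**Partitions of unity.** Averaging over a net with weights $(r-\|z-z_i\|)^+$ is the classical device of Leray and Schauder [7], and it is the idea on which our proof rests. Zappala [8, 9] uses it for operator learning, with the partition of unity supplied as an exact component of the model. Radial basis approximation of functionals [10] is a related use of distances. Our addition is the observation that, for the $L^1$ metric, an ordinary EBO layer supplies such weights, and that they remain valid after both the network errors and the activation.

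**Discretization error.** Discretization invariance of neural operators is studied in [2]. Bounding errors by consistency and stability is classical [11], and tracking them at grid points is standard for neural operators; see, for example, [12]. Our discretization proof follows this principle, as does that of [1].

## 4 Theoretical Analysis

We state the two theorems of [1] and outline our arguments. Appendix A contains the complete proofs, which use no result from [1] or from the other works above.

### 4.1 Discretization Invariance

**Theorem 4.1 (Discretization rate).** *Let $\Psi_\theta$ be an EBO with a Lipschitz head, and let Assumptions 2.3 and 2.4 hold on a set $\mathcal K\subset\mathcal H_X\times\mathcal H_Y$. For quadrature rules of order $p$,*

$$\sup_{(f,u)\in\mathcal K}\big|\Psi_\theta^{M_X,M_Y}(f,u)-\Psi_\theta(f,u)\big|=O\big(M_X^{-p/n_x}+M_Y^{-p/n_y}\big).$$

The statement in [1] also asks that $\mathcal K$ be compact and that the lifts be Lipschitz in their first arguments. Neither condition is needed. We compare the two networks only at the nodes, so the discrete layers need not be extended to the whole domain. One inequality then handles both kernel integrals and the final average (Appendix A.1).

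### 4.2 Universal Approximation

**Theorem 4.2 (Universality).** *Let Assumptions 2.3 and 2.5 hold, and let $\Psi^\dagger:\mathcal H_X\times\mathcal H_Y\to\mathbb R$ be continuous. For each compact $\mathcal K\subset\mathcal H_X\times\mathcal H_Y$ and each $\varepsilon>0$, some one-layer EBO with admissible components satisfies*

$$\sup_{(f,u)\in\mathcal K}\big|\Psi_\theta(f,u)-\Psi^\dagger(f,u)\big|<\varepsilon.$$

Take a $\delta$-net $z_i=(f_i,u_i)$ of $\mathcal K$ in the $L^1$ distance $\rho$. Let channel $i$ of the two lifts be $|f(x)-f_i(x)|$ and $|u(y)-u_i(y)|$, let both kernels be $-I$, and let the bias be $3\delta$. The $i$th preactivation is then $3\delta-\rho(z,z_i)$. Even after errors of size $\delta$, some channel is positive, and every positive channel has $\rho(z,z_i)<4\delta$. For small $\delta$, any weighted average of $\Psi^\dagger(z_i)$ over the positive channels is therefore close to $\Psi^\dagger(z)$. Appendix A.2 gives the details, and Table 1 compares the two proofs.

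Table 1: **Ingredients of the two universality proofs.**

| Task | Proof in [1] | Proof here |
|---|---|---|
| Reduce to finitely many numbers | Stone–Weierstrass on point values | Finite cover by balls |
| Express them as integrals | Equicontinuity and localized smooth weights | An $L^1$ distance is an integral |
| Build the layer | Aggregation lemma with block kernels | Both kernels approximate $-I$ |
| Pass through the activation | Doubled channels and $\sigma(t)-\sigma(-t)=t$ | Signs are preserved |
| Allow for errors in the layer | Modulus of continuity of the head | Fixed margin $\delta$ |

The convergence of induced measures in [1, Corollary 4.3] depends on universality only through its statement, so it is unaffected by the change of proof.

## 5 Conclusion

One EBO layer can test whether its input is close to each point of a finite net, and the head can turn these tests into a partition of unity. This proves universality under the original hypotheses, using only compactness and the assumed density of the network classes.

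**Limitations.** Our bound concerns the latent width only. Covering numbers can be very large, and we do not bound the sizes of the networks used for the lifts and the head. As in [1], the theorem approximates energies and makes no claim about their gradients. For Theorem 4.1 we claim a shorter argument with fewer hypotheses, but no new method.

## A Theoretical Analysis

### A.1 Discretization Invariance

*Proof of Theorem 4.1.* Let $g\in C^p(\overline\Omega;\mathbb R^k)$ and let $g_1,\dots,g_M\in\mathbb R^k$ be arbitrary. The weights are nonnegative with sum $1$, so (2) and the triangle inequality give

$$\Big|\int g\,d\lambda-\sum_\ell w_\ell\, g_\ell\Big|\le\sqrt k\,C_p\|g\|_{C^p}M^{-p/n}+\max_\ell|g(x_\ell)-g_\ell|.\tag{4}$$

Put $\eta=M_X^{-p/n_x}+M_Y^{-p/n_y}$ and $e_t=\max_j|v^{(t)}(y_j)-v_j^{(t)}|$. Compare (1) at $y=y_j$ with (3), applying (4) to the integrands $\kappa^{(t)}_{YX}(y_j,\cdot)h_f$ and $\kappa^{(t)}_{YY}(y_j,\cdot)v^{(t-1)}$. By the Leibniz rule and Assumption 2.4, their $C^p$ norms are bounded uniformly in $y_j$ and in $(f,u)\in\mathcal K$. The biases cancel, so uniformly on $\mathcal K$,

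$$e_t\le\operatorname{Lip}(\sigma)\big(\|W^{(t)}\|_{\rm op}+\sup\|\kappa^{(t)}_{YY}\|_{\rm op}\big)e_{t-1}+O(\eta).$$

Since $e_0=0$ and $T$ is fixed, $e_T=O(\eta)$. Now (4), with $g=Q\circ v^{(T)}$ and $g_j=Q(v_j^{(T)})$, bounds the energy error by $O(\eta)+\operatorname{Lip}(Q)\,e_T=O(\eta)$. □

### A.2 Universal Approximation

*Proof of Theorem 4.2.* We may assume that $\mathcal K$ is nonempty.

**Step 1: A finite net.** For $z=(f,u)$ and $z'=(f',u')$, put

$$\rho(z,z')=\int|f-f'|\,d\lambda_X+\int|u-u'|\,d\lambda_Y.$$

By Assumption 2.3, $\rho$ is continuous and vanishes only when $z=z'$. It is therefore bounded below by some $4\delta>0$ on the compact set of pairs in $\mathcal K\times\mathcal K$ whose energies differ by at least $\varepsilon/2$. In other words, for $z,z'\in\mathcal K$,

$$\rho(z,z')<4\delta\quad\Longrightarrow\quad|\Psi^\dagger(z)-\Psi^\dagger(z')|<\varepsilon/2.\tag{5}$$

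Cover $\mathcal K$ by finitely many open $\rho$-balls of radius $\delta$, with centres $z_i=(f_i,u_i)\in\mathcal K$ for $i=1,\dots,N$.

**Step 2: The layer.** Take $d_h=N$, $T=1$, $W^{(1)}=0$, $b^{(1)}=(3\delta,\dots,3\delta)$ and $\sigma=\mathrm{SiLU}$. With both kernels equal to $-I$ and the continuous lifts

$$P_X^\dagger(s,x)=\big(|s-f_i(x)|\big)_{i=1}^N,\qquad P_Y^\dagger(s,y)=\big(|s-u_i(y)|\big)_{i=1}^N,$$

the $i$th preactivation in (1) would be exactly $3\delta-\rho(z,z_i)$.

By Assumption 2.3, there is an $R$ bounding $|f(x)|$ and $|u(y)|$ for all $(f,u)\in\mathcal K$. Using Assumption 2.5, choose an admissible lift $P_X$ within $\delta/4$ of $P_X^\dagger$ on $\{|s|\le R\}\times\overline{\Omega_X}$, and let $S$ bound $|P_X|$ there. Then choose an admissible kernel with $S\sup\|\kappa_{YX}+I\|_{\rm op}<\delta/4$. Since

$$\kappa_{YX}P_X-(-P_X^\dagger)=(\kappa_{YX}+I)P_X+(P_X^\dagger-P_X),$$

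these choices change the integral over $\Omega_X$ by less than $\delta/2$. Choose $P_Y$ and $\kappa_{YY}$ in the same way. The actual preactivations $a_i(z,y)$ then satisfy

$$\big|a_i(z,y)-\big(3\delta-\rho(z,z_i)\big)\big|<\delta\qquad(z\in\mathcal K,\ y\in\overline{\Omega_Y},\ 1\le i\le N).\tag{6}$$

**Step 3: The head.** Define a continuous function on $\mathbb R^N$ by

$$Q^\dagger(\zeta)=\frac{\sum_i\zeta_i^+\,\Psi^\dagger(z_i)}{\max\{\delta/2,\ \sum_i\zeta_i^+\}}.$$

Fix $z\in\mathcal K$ and $y\in\overline{\Omega_Y}$, and let $\zeta=v^{(1)}(y)$, so that $\zeta_i=\sigma(a_i(z,y))$. Inequality (6) has two consequences.

- Some $i$ has $\rho(z,z_i)<\delta$, and hence $a_i>\delta$. Since $\sigma(t)\ge t/2$ for $t\ge0$, this gives $\zeta_i>\delta/2$.
- If $\zeta_i>0$, then $a_i>0$, and hence $\rho(z,z_i)<4\delta$.

By the first, $Q^\dagger(\zeta)$ is a convex combination of the values $\Psi^\dagger(z_i)$ with $\zeta_i>0$. By the second and (5), each of these values is within $\varepsilon/2$ of $\Psi^\dagger(z)$. Therefore

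$$\big|Q^\dagger(v^{(1)}(y))-\Psi^\dagger(z)\big|<\varepsilon/2.\tag{7}$$

Since $\rho$ is bounded on $\mathcal K\times\mathcal K$, (6) places all the latent values in one compact box. Choose an admissible head $Q$ with $\gamma=\max|Q-Q^\dagger|<\varepsilon/2$ on this box. Averaging over $y$ gives

$$\sup_{z\in\mathcal K}|\Psi_\theta(z)-\Psi^\dagger(z)|\le\gamma+\varepsilon/2<\varepsilon.\qquad\square$$

This completes the proofs of both theorems. The remarks below record refinements.

*Remark A.1 (Width).* The width is the number of balls in Step 1. If $\Psi^\dagger$ is $L$-Lipschitz for $\rho$ on $\mathcal K$, we can take $\delta=\varepsilon/(8L)$. Then $d_h$ can be the least number of open balls of this radius, centred in $\mathcal K$, that cover $\mathcal K$.

*Remark A.2 (Other activations).* The proof works for every Lipschitz $\sigma$ that is positive exactly on $(0,\infty)$, including ReLU, GELU, $\tanh$ and the identity. Indeed, (6) gives $a_i<4\delta$, so it suffices to replace $\delta/2$ in Step 3 by $\min_{[\delta,4\delta]}\sigma>0$.

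*Remark A.3 (Other reference measures).* For finite measures in place of $\lambda_X$ and $\lambda_Y$, the proof of Theorem 4.1 changes only in its constants. The proof of Theorem 4.2 applies when the measures have full support, which keeps $\rho$ a metric. One divides $Q^\dagger$ by $\lambda_Y(\Omega_Y)$ and rescales the tolerances by the total masses. Some support condition is necessary, since an EBO cannot detect a change of $f$ on a null set.

*Remark A.4 (Affine lifts).* Our proof uses the nonlinear lifts of Assumption 2.5(1), whereas the construction in [1] uses the affine lifts of Assumption 2.5(4). The net argument also works with affine lifts, because squared $L^2$ distances are affine in the input up to a term common to all channels.

Run Step 1 with the norm $\|z\|^2=\int|f|^2d\lambda_X+\int|u|^2d\lambda_Y$, repeating centres so that $N\ge\max\{d,m\}$. Lift by zero padding, and take $W^{(1)}=0$ and $b^{(1)}_i=B-\delta^{-2}\|z_i\|^2$. Let the two kernels have $i$th rows $2\delta^{-2}(f_i(x)^\top,0)$ and $2\delta^{-2}(u_i(y')^\top,0)$. The $i$th preactivation is then

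$$c(z)-\delta^{-2}\|z-z_i\|^2,\qquad c(z)=B+\delta^{-2}\|z\|^2.$$

Choose $B$ so that all these values are at least $1$ on $\mathcal K$, and then choose admissible kernels that change them by at most $1$. For $t\ge0$, SiLU satisfies $0\le t-\sigma(t)=t/(1+e^t)\le1$. Hence each latent value $\zeta$ obeys

$$\big|\zeta_i-c(z)+\delta^{-2}\|z-z_i\|^2\big|\le2,\tag{8}$$

and the covering property gives $\max_j\zeta_j>c(z)-3$.

Put $\omega_i(\zeta)=(1+\zeta_i-\max_j\zeta_j)^+$ and $Q^\dagger=\sum_i\omega_i\Psi^\dagger(z_i)/\sum_i\omega_i$. This head is continuous on $\mathbb R^N$, since $\sum_i\omega_i\ge1$. If $\omega_i(\zeta)>0$ at a latent value, then $\zeta_i>c(z)-4$, and (8) gives $\|z-z_i\|<\sqrt6\,\delta<4\delta$. Thus (7) holds. The latent values are bounded by (8), and the admissible head is chosen as before.
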